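# Spectral bias induces an implicit curriculum on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive distillation trains a student on successive checkpoints of a teacher. Its sample complexity has been analyzed for sparse parity, with a teacher whose hidden units find the relevant features. We show that for inputs uniform on a high-dimensional sphere, a curriculum exists for arbitrary binary labels, even if the teacher learns no features.

Our teacher is an infinitely wide network in the kernel regime, trained by online SGD with a small step size. Each input receives one sampled label from one checkpoint, at high temperature and with a constant logit bias. From $O(d^q\log d)$ such labels and $O(1)$ true labels, a spectral student comes within $\epsilon$ of the best bounded $L$-Lipschitz function of $r$ normalized degree-$q$ polynomials. The exponent $q$ is optimal. The parameters $r,L,1/\epsilon$ affect only the constants, which are exponential in a polynomial of them. No such guarantee holds for statistical-query students of the converged teacher: on parities of signs, the separation is superpolynomial.

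## 1 Introduction

A student can learn more from an unfinished teacher than from a perfect one. Panigrahi et al. (2024) attribute this to an *implicit curriculum*. While their teacher discovers the support of a sparse parity, its output correlates with the relevant coordinates, and this signal later disappears.

Their analysis leaves two questions. Which tasks have such a curriculum? And must the teacher discover the features itself, or is the general tendency to fit simple functions first enough? We answer both for spherical inputs and polynomial features.

1. **Spectral bias supplies a curriculum for arbitrary labels.** A kernel, or *lazy*, teacher fits one polynomial degree at a time. Three checkpoints per degree let an efficient student compete with every bounded Lipschitz function of a fixed number of degree-$q$ features. In high dimension it needs $O(d^q\log d)$ examples (Theorem 3.1). This is optimal up to the logarithm.

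2. **The converged teacher does not supply it.** For a parity of about $(\log d)^{1/9}$ coordinate signs, the progressive student needs $d^{1+o(1)}$ examples. Statistical-query (SQ) students of the converged teacher have superpolynomial complexity (Corollary 3.2 and Proposition 3.3).

The mechanism is that the *square* of a single-degree component of the target reveals its features at low degree. In the square of a Boolean target, this signal cancels exactly against products of different degrees. The teacher's trajectory separates the degrees in time and removes the cancellation.

The result uses a biased softmax and a student built from spectral steps and boosting. Its constants are large. Proposition 3.3 shows that one can neither drop the bias nor replace the sphere by the Boolean cube.

**Related works.** The published sample complexity separations that we know for progressive distillation concern sparse parity (Panigrahi et al., 2024). Gupta and Karmalkar (2025) obtain a similar benefit for parity from the teacher's hidden layer. Harutyunyan et al. (2023) use kernel generalization bounds to motivate learning from checkpoints of increasing complexity (Kalimeris et al., 2019). We prove a computational benefit of such checkpoints. That kernel methods learn degree by degree is well known (Ghorbani et al., 2021; Ghosh et al., 2022).

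From labels alone, a Gaussian multi-index model of generative leap $k$ requires about $d^{k/2}$ examples in the low-degree framework (Damian et al., 2025). Diakonikolas et al. (2024) avoid such exponents for linear features by estimating gradient outer products with queries. Zhu et al. (2026) recover linear features from the gradients of a fitted kernel predictor. Our student has neither queries nor gradients of the teacher, and it also handles nonlinear features. Wang et al. (2024) learn one polynomial feature from labels, under conditions on the feature and the link.

We borrow three further ideas. Spectral estimation from label-weighted second moments goes back to Li (1992). Nonlinear transformations make polynomial targets easy (Chen and Meka, 2020; Lee et al., 2024). Our final fitting step is calibrated multiaccuracy boosting (Gopalan et al., 2023).

**Outline.** Section 2 defines the setting, Section 3 gives the results, and Section 4 discusses their limits. The appendix contains the proofs.

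## 2 Preliminaries

The input $x$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. The label $y\in\{\pm1\}$ has an arbitrary conditional law, with mean $f(x)$. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm of a vector or tensor. The map $\operatorname{clip}$ projects onto $[-1,1]$.

The student rescales each input, also at test time, to $z=Rx/\sqrt d$ with an independent $R\sim\chi_d$. Thus $z\sim\mathcal N(0,I_d)$, and functions of $x$ are also functions of $z$.

**Definition 2.1 (Lazy teacher).** Let $\kappa(t)=\sum_{k\ge0}c_kt^k$, with $c_k\ge0$ and $\kappa(1)\le1$. Starting from $F_0=0$, the teacher runs SGD on the square loss with one fresh example per step:
$$F_{n+1}=F_n+\eta\,\bigl(y_n-F_n(x_n)\bigr)\,\kappa\bigl(\langle x_n,\cdot\rangle/d\bigr).\tag{1}$$

This is the neural tangent limit of a fully connected network of any depth, with its initial output subtracted (Jacot et al., 2018). Suppose the activation is not a polynomial and the first layer has random biases. Then $\kappa$ is an infinite nonnegative power series in $(t+\beta)/(1+\beta)$ for some $\beta>0$, so every $c_k$ is positive.

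**Definition 2.2 (Supervision by a checkpoint).** An example labeled by a checkpoint $F$ is a fresh input $x$ and one bit $b$, with
$$\Pr(b=1\mid x)=\sigma\bigl(1+F(x)/\tau\bigr),\qquad \sigma(t)=1/(1+e^{-t}).\tag{2}$$

**Temperature and bias.** Equation (2) samples from the teacher at temperature $\tau$ with logit bias $1$. The temperature will be a large constant. The bias matters because $\sigma''(1)\ne0$, whereas $\sigma''(0)=0$.

**Definition 2.3 (Benchmark class).** The class $\mathcal H(q,r,L)$ consists of the functions $g(p_1,\dots,p_r)$, where $g:\mathbb R^r\to[-1,1]$ is $L$-Lipschitz and each $p_i$ is a polynomial of degree at most $q$ with $\|p_i\|\le1$.

The case $q=1$ gives multi-index models. For $q\ge2$, a single feature may depend on all $d$ directions. The student knows neither $g$ nor the features.

## 3 The implicit curriculum of a lazy teacher

### 3.1 What the intermediate checkpoints reveal

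Write $f=\sum_kf_k$ for the Hermite decomposition of $f$ as a function of $z$.

**(R1) Three checkpoints isolate the square of one degree.** While the teacher fits degree $k$, it passes close to
$$f_0+\dots+f_{k-1}+s f_k,\qquad s=\tfrac14,\tfrac12,\tfrac34.$$
At high temperature, the second difference of the three label probabilities is nearly proportional to $f_k^2$. The lower degrees drop out.

**(R2) The square reveals the features at low degree.** Integration by parts gives
$$\mathbb E\bigl[f_k^2\,(zz^\top-I)\bigr]=2\,\mathbb E\bigl[\nabla f_k\nabla f_k^\top\bigr],$$
because $f_k$ is orthogonal to its second derivatives. So every influential direction appears in a second moment, however large $k$ is. The same moment of $f^2$ is zero when $f$ is Boolean.

Features of degree $j$ appear in moments of order $2j$, alongside terms of either sign. We show that those terms are small once products of the lower-degree features have been projected out.

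### 3.2 The curriculum gives the optimal exponent

**(R3) The exponent depends only on the degree of the features.**

**Theorem 3.1.** Fix integers $q,r\ge1$ and reals $L\ge1$, $\epsilon\in(0,1)$. Put $K=\lceil1024\,qrL^2/\epsilon^2\rceil$. There are constants $\tau,C\le K^{O_q(K^2)}$ with the following property.

Suppose that $c_0,\dots,c_K\ge\gamma>0$, that $d\ge C/\gamma$, and that $0<\eta\le1/C$. Then there are $3K$ checkpoint times, chosen without knowledge of the labels, and a student that uses

- $Cd^q\log d$ examples labeled by these checkpoints as in (2),
- $C$ examples with true labels, and
- $Cd^{O(q)}$ arithmetic operations.

For every law of $y$ given $x$, with probability at least $0.9$, the student outputs a predictor $P$ with values in $[-1,1]$ such that, for all $h\in\mathcal H(q,r,L)$,
$$\mathbb E(y-P)^2\le\mathbb E(y-h)^2+\epsilon,\qquad \mathbb E[y\operatorname{sign}P]\ge\mathbb E[yh]-\epsilon.\tag{3}$$
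The predictor is a function of at most $C$ polynomials in $z$ of degree at most $q$.

*Proof sketch.* The student visits the checkpoints in order and keeps the leading eigenvectors of label-weighted Hermite moments. By (R1) and (R2), these generate feature spaces of constant dimension, and every feature orthogonal to them has little influence on $f_1,\dots,f_K$.

By the chain rule, each Hermite coefficient of a smoothed benchmark is an average of products of tensors of order at most $q$. So if the student's residual correlates with a benchmark, it correlates with one of constantly many known test functions. Boosting removes these correlations. The full proof is in Appendix B. ∎

**Corollary 3.2.** Fix $\epsilon>0$ and a kernel with all $c_k>0$. For large $d$ and small enough $\eta$, the student achieves the following with probability at least $0.9$.

1. If $f(x)=g(Ux)$, for a fixed measurable $g$ and an $r\times d$ matrix $U$ with orthonormal rows, it reaches the Bayes error plus $\epsilon$ from $O(d\log d)$ examples.
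2. For arbitrary labels, it reaches the error of the best degree-$q$ polynomial threshold function plus $\epsilon$ from $O(d^q\log d)$ examples.
3. If $\kappa(t)=e^{t-1}$ and $y=\chi_S(x):=\prod_{i\in S}\operatorname{sign}x_i$ with $|S|\le(\log d)^{1/9}$, it reaches error $\epsilon$ from $d^{1+o(1)}$ examples.

### 3.3 What cannot be removed

An SQ student chooses a source of labels and a test $\phi(x,b)\in[-1,1]$. It receives $\mathbb E\phi$ up to an adversarial error $\rho$ (Kearns, 1998). A *label rule* is a map $\pi:\mathbb R\to[0,1]$ from the teacher's output to $\Pr(b=1)$.

Let $\bar F_n=\mathbb EF_n$. This is the teacher trained by population gradient descent, and Theorem 3.1 holds for it too. For noiseless labels and all $c_k>0$, both teachers converge to $f$ (Lemma B.3).

**(R4) The checkpoints, the bias and the input distribution all matter.**

**Proposition 3.3.** Let $y=\chi_S$ for a uniformly random $S$ of size $r\ge1$. In each setting below, an SQ student making $Q$ queries reaches error at most $1/4$ with probability at most $(Q/\rho^2+4)/\binom dr$, even if it may also query true labels.

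1. It uses the converged teacher $f$, with any label rules.
2. It uses all checkpoints $\bar F_n$, with rules satisfying $\pi(-t)=1-\pi(t)$. This covers the unbiased softmax at every temperature.
3. The inputs are uniform on $\{\pm1\}^d$, and it uses all checkpoints $\bar F_n$, with any label rules.

**Proposition 3.4.** For every $q$ there is an $\epsilon>0$ such that any student receiving one bit per input needs $\Omega_q(d^q)$ examples to guarantee (3) for $\mathcal H(q,1,1)$ with probability $0.9$.

## 4 Discussions

**Feature-learning teachers.** Theorem B.1 applies to any teacher that passes near the functions in (R1). We verify this only for lazy teachers. By Proposition 3.3, the Boolean curriculum observed by Panigrahi et al. requires a different mechanism from ours.

**Students trained by SGD.** The moments in our first stage are negative gradients, at zero, of the usual distillation loss for a model whose logit is linear in Hermite features. We do not show that end-to-end SGD exploits them.

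**Constants and other inputs.** The student's constants are exponential in $\operatorname{poly}(r,L,1/\epsilon)$, and the teacher needs on the order of $d^K$ steps. Whether the constants can be made polynomial is open. So is an analogue for token sequences.

# Appendix

## A Overview of the appendix

Appendix B states a guarantee for any teacher that learns degree by degree. It then analyzes the lazy teacher, analyzes the student, and deduces Theorem 3.1 and Corollary 3.2. Appendix C proves the lower bounds.

## B Proofs of results in Section 3.2

**Theorem B.1 (Any teacher that learns degree by degree).** Let $q,r,L,\epsilon,K$ be as in Theorem 3.1. There are $\tau,C\le K^{O_q(K^2)}$ with the following property. Let $z\sim\mathcal N(0,I_d)$ with $d\ge C$, let $y\in\{\pm1\}$ be arbitrary, and let $f=\mathbb E[y\mid z]$. Suppose the checkpoints satisfy
$$\bigl\|F_{k,i}-\bigl(f_0+\dots+f_{k-1}+\tfrac i4f_k\bigr)\bigr\|\le\tau^{-2}\qquad(1\le k\le K,\ i=1,2,3).\tag{4}$$
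Then Algorithm 1 meets the resource and size bounds of Theorem 3.1. With probability at least $0.95$, it achieves (3) with $\epsilon/2$ in place of $\epsilon$, for the class $\mathcal H(q,r,L)$ defined with polynomials in $z$.

**Notations.** Let $\mathrm{Sym}^k$ be the space of symmetric tensors of order $k$, and let $\operatorname{Sym}$ denote symmetrization. For $A\in\mathrm{Sym}^k$ and $a\in\mathrm{Sym}^j$, let $A[a]\in\mathrm{Sym}^{k-j}$ be their contraction. The letters $\xi,\xi'$ denote independent standard Gaussian vectors. Define
$$\mathrm{He}_k(z)=\mathbb E_\xi(z+\mathrm i\xi)^{\otimes k},\quad H_k=\mathrm{He}_k/\sqrt{k!},\quad \hat u_k=\mathbb E[uH_k],\quad u_k=J_ku=\langle\hat u_k,H_k\rangle.$$
Put $(k)_j=k!/(k-j)!$. We use these standard facts (O'Donnell, 2014, Chapters 9 and 11).

- Different degrees are orthogonal, $\|\langle A,H_k\rangle\|=|\operatorname{Sym}A|$, and $\|u\|^2=\sum_k|\hat u_k|^2$.
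- If $u$ is smooth with polynomially bounded derivatives, then $\mathbb E[u\,\mathrm{He}_k]=\mathbb E\nabla^ku$.
- For symmetric $A$, $\nabla^j\langle A,H_k\rangle=\sqrt{(k)_j}\,A[H_{k-j}]$. Hence $\mathbb E|\nabla^ju|^2=\sum_{k\ge j}(k)_j|\hat u_k|^2$.
- A polynomial $p$ of degree at most $k$, possibly vector valued, satisfies $\|p\|_{L^m}\le(m-1)^{k/2}\|p\|$ for $m\ge2$ (hypercontractivity).

### B.1 Analysis for the teacher

For a function $u$ on the sphere, let $u^{(l)}$ be its component in the spherical harmonics of degree $l$. Let $N_l$ be the dimension of that space.

**Lemma B.2 (From the sphere to Gaussian space).** We have $\|J_ku-u^{(k)}\|\le k^2\|u\|/\sqrt d$. If $u$ is a polynomial in $x$ of degree at most $q$, then $\|u-\sum_{k\le q}J_ku\|\le q^2\|u\|/\sqrt d$.

*Proof.* On each centered sphere, a polynomial of degree below $l$ is orthogonal to $u^{(l)}$. So $J_ku^{(l)}=0$ for $k<l$.

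The function $R^lu^{(l)}$ is a homogeneous harmonic polynomial in $z$. It is therefore an eigenfunction of $\Delta-z\cdot\nabla$ with eigenvalue $-l$, so it has pure Hermite degree $l$. For $l\ge1$, project $u^{(l)}$ onto it and apply the Gaussian Poincaré inequality:
$$\|u^{(l)}-J_lu^{(l)}\|^2\le\frac{\operatorname{Var}R^l}{\mathbb ER^{2l}}\|u^{(l)}\|^2\le\frac{l^2\,\mathbb ER^{2l-2}}{\mathbb ER^{2l}}\|u\|^2\le\frac{l^2}d\|u\|^2.$$
For $l=0$ the left side is zero. For $l<k$ we have $J_ku^{(l)}=J_k(u^{(l)}-J_lu^{(l)})$. Summing over $l\le k$, or over $l\le q$, gives the two claims. ∎

**Lemma B.3 (The teacher's trajectory).** Under the assumptions of Theorem 3.1, there are times $n_{k,i}$, independent of $f$, at which $\bar F_n$ satisfies (4). With probability at least $0.99$, so does $F_n$. If $y=f(x)$ and all $c_k>0$, then $\mathbb E\|F_n-f\|^2\to0$.

*Proof.* **Eigenvalues.** Let $\mathcal K$ be the integral operator of the kernel. By the Funk–Hecke formula, it acts on degree-$l$ harmonics by a scalar $\lambda_l\ge0$, and $\sum_lN_l\lambda_l=\kappa(1)\le1$.

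Every monomial kernel is positive semidefinite, and $t^k$ has eigenvalue $k!/(d(d+2)\cdots(d+2k-2))$ in degree $k$. Hence $\lambda_k\ge\gamma(2d)^{-k}$ for $k\le K$. For $l>k$ we have $\lambda_l\le1/N_{k+1}\le1/\binom d{k+1}$. Thus
$$\lambda_l/\lambda_k\le\omega:=(2K+2)^{K+1}/(\gamma d)\qquad(0\le k\le K,\ l>k).$$

**The mean.** Equation (1) gives $\bar F_n=\sum_l(1-(1-\eta\lambda_l)^n)f^{(l)}$. Let $n=n_{k,i}$ be the first time at which the coefficient of $f^{(k)}$ reaches $i/4$. It overshoots by at most $\eta$, and $1/4\le n\eta\lambda_k\le2$.

The coefficients with $l>k$ are then at most $2\omega$. Those with $l<k$ are within $e^{-1/(4\omega)}\le4\omega$ of $1$. By Lemma B.2, the left side of (4) for $\bar F_n$ is at most $4\omega+\eta+K^3/\sqrt d$. For large enough $C$, this is at most $\tau^{-2}/2$.

**The noise.** Put $\kappa_x=\kappa(\langle x,\cdot\rangle/d)$. The functions $\zeta_t=(y_t-F_t(x_t))\kappa_{x_t}-\mathcal K(f-F_t)$ are martingale differences, and
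$$F_n-\bar F_n=\eta\sum_{t<n}(I-\eta\mathcal K)^{n-1-t}\zeta_t.$$
By the addition formula for spherical harmonics,
$$w_m:=\eta^2\|(I-\eta\mathcal K)^m\kappa_x\|^2=\eta^2\sum_lN_l\lambda_l^2(1-\eta\lambda_l)^{2m}$$
does not depend on $x$. Summing the geometric series gives $\sum_mw_m\le\eta$. So $v_n=\mathbb E\|F_n-\bar F_n\|^2$ satisfies
$$v_n\le\sum_{t<n}w_{n-1-t}\bigl(\mathbb E(y-f)^2+\|f-\bar F_t\|^2+v_t\bigr).\tag{5}$$
The first two terms in parentheses sum to at most $1$, so $v_n\le2\eta$ by induction. By Markov's inequality, all $3K$ checkpoints lie within $\tau^{-2}/2$ of their means, except with probability $24K\eta\tau^4\le0.01$.

Under the last assumptions of the lemma, the first term in parentheses in (5) is zero and the second tends to zero. Then $\limsup v_n\le\eta\limsup v_n$, so $v_n\to0$. ∎

### B.2 Analysis for the student

Let $V=(V_1,\dots,V_q)$ be a tuple of subspaces $V_j\subseteq\mathrm{Sym}^j$. We say that $V$ **$\alpha$-captures** $u$ if
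$$|\hat u_k[a]|\le\alpha|a|\qquad\text{for all } j\le q,\ j\le k\le K\text{ and } a\in\mathrm{Sym}^j\cap V_j^\perp.$$
Fix orthonormal bases of the $V_j$. A **word** is a possibly empty sequence $w=(e_1,\dots,e_m)$ of basis tensors of total order $k\le K$. Its polynomial is $W_w=\langle e_1\otimes\dots\otimes e_m,H_k\rangle$, and $\|W_w\|\le1$.

The student estimates two kinds of symmetric operators on $\mathrm{Sym}^j$:
$$M_j=\mathbb E[b\,\mathrm{He}_{2j}(z)],\qquad Q_j=\mathbb E\Bigl[P\bigl(\tfrac{z+\xi}{\sqrt2}\bigr)P\bigl(\tfrac{z+\xi'}{\sqrt2}\bigr)H_j(\xi)H_j(\xi')^\top\Bigr].$$
The second involves only the student's own predictor, so it costs no examples. For $j=1$ it is a smoothed influence matrix, as in Diakonikolas et al. (2024).

Each operator is estimated to operator-norm error $\nu=\tau^{-3}$. An eigenvector of an estimate is *leading* if its eigenvalue exceeds $2\nu$ in absolute value. On unit tensors orthogonal to the leading eigenvectors, the true quadratic form is at most $3\nu$ in absolute value.

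**Algorithm 1 (Two-stage student).** The threshold $\theta$ is fixed below.

*Stage 1.* For each checkpoint in turn, estimate $M_1,\dots,M_q$. Let $E_j$ be the span of the leading eigenvectors of all the estimates of $M_j$. For $j=1,\dots,q$, set
$$U_j=E_j+\sum_{0<i<j}\operatorname{Sym}(U_i\otimes U_{j-i}).$$

*Stage 2.* Start from $P=0$ and repeat the following.

1. Estimate each $Q_j$. Let $V_j$ be the span of $U_j$ and the leading eigenvectors of this estimate.
2. Take as tests $P$, $\operatorname{sign}P$, and for each word of $V$ a function $\psi_w$ with $\|\psi_w-W_w\|\le\theta/8$.
3. For each test $\psi$, estimate $\mathbb E[(y-P)\psi]$ to error $\theta/4$ from fresh true labels.
4. If all estimates are at most $\theta/2$ in absolute value, output $P$. Otherwise choose a test $\psi$ whose estimate exceeds this bound, let $s$ be the sign of that estimate, and set $P\leftarrow\operatorname{clip}(P+s\theta\psi/16)$.

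#### B.2.1 First stage

**Lemma B.4 (Estimation).** If $|P|\le1$ and $d\ge16(2q)!/\nu^2$, then each $M_j$ or $Q_j$ can be estimated as required, with failure probability $\delta$, from $O_q(d^j\nu^{-2}\log(d/\delta))$ draws.

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $X$ be a random $m\times m$ matrix. Suppose $X$, $\mathbb EXX^\top$ and $\mathbb EX^\top X$ all have operator norm at most $B$. For $t\le1$, the mean of $n$ independent copies is within $t$ of $\mathbb EX$, except with probability $2m\exp(-nt^2/4B)$.

Let $X$ be the matrix inside the relevant expectation, set to zero if one of its Gaussian vectors has squared norm above $2d$. By Chebyshev's inequality, this happens with probability at most $2/d$ per vector. For $Q_j$ we truncate only $\xi$ and $\xi'$. By Cauchy–Schwarz, truncation moves the mean by at most $\sqrt{4(2q)!/d}\le\nu/2$ in operator norm.

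When $|z|^2\le2d$, the definition of $\mathrm{He}_k$ gives $|\mathrm{He}_k(z)|=O_k(d^{k/2})$. So $\|X\|_{\rm op}=O_q(d^j)$.

Let $a$ be a unit tensor. For $M_j$, each of the $d^j$ entries of $\mathrm{He}_{2j}[a]$ has second moment at most $(2j)!$, so $\mathbb E|Xa|^2\le(2j)!\,d^j$. For $Q_j$, we have $\mathbb E|Xa|^2\le\mathbb E|H_j|^2\le d^j$, and likewise for $X^\top$. Apply Bernstein with $B=O_q(d^j)$ and $t=\nu/2$, and symmetrize the estimate. ∎

**Lemma B.5 (Three checkpoints give a square).** Assume (4), fix $k$, and put $\pi_i=\sigma(1+F_{k,i}/\tau)$. Then
$$\Bigl\|\frac{16\tau^2}{\sigma''(1)}(\pi_1-2\pi_2+\pi_3)-f_k^2\Bigr\|=O(12^K/\tau).$$

*Proof.* Let $G=f_0+\dots+f_{k-1}$ and $\varphi(s)=\sigma(1+(G+sf_k)/\tau)$. By (4), replacing each $\pi_i$ by $\varphi(i/4)$ changes the left side by $O(1/\tau)$.

At each input, the second difference of $\varphi$ equals $\varphi''(s)/16$ for some $s\in[0,1]$. Since $\sigma''$ is Lipschitz, the remaining error is pointwise $O(f_k^2(|G|+|f_k|)/\tau)$. Both $G$ and $f_k$ have degree at most $K$ and norm at most $1$, so their $L^6$ norms are at most $5^{K/2}$. Hölder's inequality and $5^{3/2}<12$ finish the proof. ∎

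**Lemma B.6 (Squares reveal features).** Let $u=\langle A,H_k\rangle$ with $A\in\mathrm{Sym}^k$ and $|A|\le1$, and let $1\le j\le k$. Suppose $|A[e]|\le\alpha|e|$ whenever $0<i<j$ and $e\in\mathrm{Sym}^i\cap U_i^\perp$. Let $a\in\mathrm{Sym}^j$ be a unit tensor orthogonal to $U_i\otimes U_{j-i}$ for all $0<i<j$. Then
$$|A[a]|^2\le\bigl|\langle\mathbb E[u^2\mathrm{He}_{2j}],a\otimes a\rangle\bigr|+4^j\alpha.$$

*Proof.* Expand $\mathbb E[u^2\mathrm{He}_{2j}]=\mathbb E\nabla^{2j}(u^2)$ by the Leibniz rule. Derivatives of $u$ of different orders are orthogonal, so only terms with $j$ derivatives on each factor survive. Group them by the number $i$ of indices that the first factor takes from the first copy of $a$:
$$\langle\mathbb E[u^2\mathrm{He}_{2j}],a\otimes a\rangle=(k)_j\sum_{i=0}^j\binom ji^2T_i,\qquad T_i=\sum a_{IJ}\,a_{I'J'}\,A_{IJ'Z}\,A_{I'JZ}.\tag{6}$$
The last sum runs over $I,I'\in[d]^i$, $J,J'\in[d]^{j-i}$ and $Z\in[d]^{k-j}$. The extreme terms are $T_0=T_j=|A[a]|^2$.

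Fix $0<i<j$ and view $a$ as the matrix $(a_{IJ})$. Let $\Pi$ and $\Pi'$ project onto $U_i$ and $U_{j-i}$. By assumption $\Pi a\Pi'=0$, so $a=a'+a''$, where
$$a'=(1-\Pi)a,\qquad a''=\Pi a(1-\Pi').$$
Substitute this for the first copy of $a$ in $T_i$.

The columns of $a'$ are symmetric tensors orthogonal to $U_i$, and $|a'|\le1$. So the array $\sum_Ia'_{IJ}A_{IJ'Z}$ has norm at most $\alpha$. The array $\sum_{I'}a_{I'J'}A_{I'JZ}$ has norm at most $1$. Their inner product is the contribution of $a'$, which is thus at most $\alpha$ in absolute value.

The rows of $a''$ are symmetric tensors orthogonal to $U_{j-i}$. Pairing $\sum_Ja''_{IJ}A_{I'JZ}$ with $\sum_{J'}a_{I'J'}A_{IJ'Z}$ gives the same bound for $a''$.

Hence $|T_i|\le2\alpha$. The claim follows from (6), since $(k)_j\ge1$ and $\sum_i\binom ji^2\le4^j$. ∎

**Corollary B.7.** Suppose the estimates in Stage 1 succeed and $\tau\ge12^K$. Then $\dim U_j=O_q((K\tau^6)^j)$, and $U$ $\alpha$-captures $f$ for some $\alpha=O_q\bigl((12^K/\tau)^{2^{-q}}\bigr)$.

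*Proof.* Bessel's inequality gives $|M_j|^2\le(2q)!$. By Weyl's inequality, each estimate has at most $(2q)!/\nu^2$ leading eigenvectors. The dimension bound follows by induction on $j$.

Put $\mu=12^K/\tau$, and let $a\in\mathrm{Sym}^j\cap U_j^\perp$ be a unit tensor. At every checkpoint, $|\langle M_j,a\otimes a\rangle|\le3\nu$. By Lemma B.5 and Cauchy–Schwarz,
$$\bigl|\langle\mathbb E[f_k^2\mathrm{He}_{2j}],a\otimes a\rangle\bigr|=O_q(\tau^2\nu+\mu)=O_q(\mu).$$
Lemma B.6 and induction on $j$ now give $|\hat f_k[a]|=O_q(\mu^{2^{-j}})$ for $j\le k\le K$. ∎

#### B.2.2 Second stage

**Lemma B.8 (Capturing the student's predictor).** If $|P|\le1$ and the estimates of the $Q_j$ succeed, then each has at most $1/\nu$ leading eigenvectors, and their spans $\sqrt{3\cdot2^K\nu}$-capture $P$.

*Proof.* The binomial theorem, applied to the definition of $\mathrm{He}_k$, gives
$$H_k\bigl(\tfrac{z+\xi}{\sqrt2}\bigr)=2^{-k/2}\sum_j\binom kj^{1/2}\operatorname{Sym}\bigl(H_j(\xi)\otimes H_{k-j}(z)\bigr).$$
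Integrating first over $\xi,\xi'$ and then over $z$ yields
$$a^\top Q_ja=\sum_{k\ge j}2^{-k}\binom kj|\hat P_k[a]|^2.$$
So $Q_j$ is positive semidefinite with trace at most $1$, which bounds the number of leading eigenvectors. For a unit $a$ orthogonal to them, the left side is at most $3\nu$. This gives the second claim. ∎

**Lemma B.9 (Words suffice as tests).** There is a constant $\Lambda=K^{O_q(K)}$ with the following property. Suppose $\|u\|\le2$, the tuple $V$ $2\alpha$-captures $u$, and all $\dim V_j\le D$, where $D\ge1$. Suppose also that $|\mathbb E[uW_w]|\le\theta$ for every word. Then every $h$ in the Gaussian class $\mathcal H(q,r,L)$ satisfies
$$|\mathbb E[uh]|\le\epsilon/8+\Lambda(2K\alpha+D^K\theta).$$

*Proof.* **Products.** Let $a_1,\dots,a_m$ be unit symmetric tensors whose orders lie in $[q]$ and sum to $k\le K$. In $\langle\hat u_k,a_1\otimes\dots\otimes a_m\rangle$, replace the factors one at a time by their projections onto $V$. Each replacement costs at most $2\alpha$. The resulting tensor is a combination of at most $D^K$ words, with coefficients in $[-1,1]$. By homogeneity, for factors of any norm,
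$$|\langle\hat u_k,a_1\otimes\dots\otimes a_m\rangle|\le(2K\alpha+D^K\theta)\prod_t|a_t|.\tag{7}$$

**Smoothing.** Write $h=g(p)$. Put $\beta=\epsilon/(32L\sqrt r)\ge K^{-1/2}$, and define $\tilde g(t)=\mathbb Eg(t+\beta\xi)$ and $\tilde h=\tilde g(p)$. Then $\|h-\tilde h\|\le\epsilon/32$. Each partial derivative of $\tilde g$ of order $m\le K$ is bounded by $\sqrt{m!}\,\beta^{-m}\le K^K$.

The function $\tilde g$ is $L$-Lipschitz, so $\mathbb E|\nabla\tilde h|^2\le L^2rq$. The part of $\tilde h$ above degree $K$ therefore has norm at most $L\sqrt{rq/K}\le\epsilon/32$. It follows that
$$|\mathbb E[uh]|\le\epsilon/8+\sum_{k\le K}\bigl|\langle\hat u_k,\mathbb E\nabla^k\tilde h\rangle\bigr|.$$

**The chain rule.** The term $k=0$ is at most $\theta$, by the empty word. For $k\ge1$, Faà di Bruno's formula writes $\nabla^k\tilde h$ as a sum of at most $(Kr)^K$ terms
$$(\partial_{i_1}\cdots\partial_{i_m}\tilde g)(p)\;\nabla^{j_1}p_{i_1}\otimes\dots\otimes\nabla^{j_m}p_{i_m},\qquad j_1+\dots+j_m=k,\quad j_t\ge1.$$
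The tensor indices may be permuted, which does not affect the pairing with $\hat u_k$. Terms with some $j_t>q$ vanish, so (7) applies pointwise to all remaining terms.

We have $\mathbb E|\nabla^jp_i|^2\le q!$. Hölder's inequality and hypercontractivity then give $\mathbb E\prod_t|\nabla^{j_t}p_{i_t}|\le(K^qq!)^{K/2}$. Thus we may take
$$\Lambda=(K+1)(Kr)^KK^K(K^qq!)^{K/2}.\qquad∎$$

**Proof of Theorem B.1.**

*Parameters.* Put $\alpha=\epsilon/(64K\Lambda)$. Choose $\tau=K^{O_q(K)}$ so that the capture errors in Corollary B.7 and Lemma B.8 are at most $\alpha$. Assume for now that all estimates succeed. Then, in every round, $V$ $2\alpha$-captures $u=f-P$, and its dimensions are at most some $D=K^{O_q(K)}$. Put $\theta=\epsilon/(32\Lambda D^K)$.

*Tests.* For a word $w=(e_1,\dots,e_m)$ with orders $j_1,\dots,j_m$ and total order $k$, draw $\xi_1,\dots,\xi_N$ and set
$$\psi_w(z)=\frac1{N\sqrt{k!}}\sum_{n\le N}\operatorname{Re}\prod_{t\le m}\bigl\langle e_t,(z+\mathrm i\xi_n)^{\otimes j_t}\bigr\rangle.\tag{8}$$
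Its mean over the draws is $W_w$. Distinct monomials in $z+\mathrm i\xi$ are orthogonal, which gives $\mathbb E|\langle A,(z+\mathrm i\xi)^{\otimes k}\rangle|^2=2^kk!\,|\operatorname{Sym}A|^2$. Hence $\mathbb E\|\psi_w-W_w\|^2\le2^K/N$. Markov's inequality gives the accuracy required in step 2, and then every test has norm at most $2$.

*Termination.* An update uses a test with $s\,\mathbb E[u\psi]\ge\theta/4$. Clipping cannot increase the distance to $f$. So $\|f-P\|^2$ falls by at least $\theta^2/32-\theta^2/64=\theta^2/64$, and there are at most $64/\theta^2$ updates.

*Accuracy.* At termination, every test has correlation at most $3\theta/4$ with $u$ in absolute value. Thus $|\mathbb E[uW_w]|\le\theta$ for every word. Lemma B.9 gives $|\mathbb E[uh]|\le3\epsilon/16$ for every benchmark $h$. Since $\theta\le\epsilon/32$,
$$\mathbb E(y-P)^2-\mathbb E(y-h)^2\le2\,\mathbb E[u(h-P)]\le\epsilon/2,$$
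$$\mathbb E[y\operatorname{sign}P]\ge\mathbb E|P|-\theta\ge\mathbb E[Ph]-\theta\ge\mathbb E[yh]-\epsilon/2.$$

*Resources.* Each round has at most $(qD+1)^K$ words. So the number $N_0$ of estimates and random tests in the whole run is $K^{O_q(K^2)}$. The student aborts if a dimension or the number of rounds exceeds its bound.

Give each estimate and random test conditional failure probability at most $1/(20N_0)$. Lemma B.4 does this for the operators with $K^{O_q(K^2)}d^q\log d$ draws. For (8), $N=K^{O_q(K^2)}$ suffices. The variables averaged in step 3 have second moment at most $16$, so Chebyshev's inequality requires only $K^{O_q(K^2)}$ true labels. The total failure probability is at most $0.05$.

The output is a function of the real and imaginary parts of the factors in (8). These are $K^{O_q(K^2)}$ polynomials of degree at most $q$. All matrices have side at most $d^q$, which gives the running time. ∎

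### B.3 Completing the proofs

**Proof of Theorem 3.1.** Take $\tau$ from Theorem B.1, and enlarge $C$ as Lemma B.3 requires. Both results then hold together with probability at least $0.94$.

Given a spherical benchmark $h=g(p)$, replace each $p_i$ by $\sum_{k\le q}J_kp_i$. This gives a Gaussian benchmark $h'$. By Lemma B.2, $\|h-h'\|\le L\sqrt r\,q^2/\sqrt d\le\epsilon/8$. Passing from $h'$ to $h$ changes each benchmark term in (3) by at most $\epsilon/2$. ∎

**Proof of Corollary 3.2.** In each case we approximate the reference classifier in $L^1$ by a benchmark, apply (3), and rescale $\epsilon$.

1. Under the $r$-dimensional Gaussian measure, $\operatorname{sign}g$ is an $L^1$ limit of Lipschitz functions with values in $[-1,1]$. The law of $Ux$ tends to that measure in total variation.

2. Normalize the threshold polynomial so that $\|p\|=1$. The Carbery–Wright inequality states that a Gaussian polynomial $p'$ of degree at most $q$ satisfies $\Pr(|p'|\le t\|p'\|)=O(qt^{1/q})$. With Lemma B.2, this gives $\Pr(|p|\le t)\le O(qt^{1/q})+q^4/(dt^2)$. Use $\operatorname{clip}(p/t)$ for a small constant $t$.

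3. Let $r=|S|$ and $h=\prod_{i\in S}\operatorname{clip}(rx_i/\epsilon)$. Each coordinate has density at most $1/2$, so $h=\chi_S$ except with probability $\epsilon$. Here $L=r^{3/2}/\epsilon$, $K=O_\epsilon(r^4)$ and $\gamma=1/(eK!)$. Thus $C/\gamma=\exp(O_\epsilon(r^8\log(2r)))=d^{o(1)}$. ∎

## C Proofs of results in Section 3.3

**Proof of Proposition 3.3.** We use the orthogonality argument of Blum et al. (1994). Say that a function has *type $S$* if it is odd in each coordinate in $S$ and even in all others. Functions of different types are orthogonal, on both the sphere and the cube.

We claim that every permitted source has $\Pr(b=1\mid x)=c+u_S(x)$, where $c$ does not depend on $S$ and $u_S$ has type $S$.

- For true labels, and in setting 1, the probability is an affine function of $\chi_S$.
- In setting 2, $\mathcal K$ commutes with sign flips, so $\bar F_n$ has type $S$. Applying the odd function $\pi-1/2$ preserves the type.
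- In setting 3, $\chi_S$ is an eigenfunction of $\mathcal K$ whose eigenvalue depends only on $|S|$. So $\bar F_n=s_n\chi_S$ with $s_n$ independent of $S$, and the probability is again affine in $\chi_S$.

Since $c\pm u_S$ both lie in $[0,1]$, we have $|u_S|\le1/2$. The answer to a query $\phi$ is a reference value independent of $S$, plus $\langle\phi(\cdot,1)-\phi(\cdot,0),u_S\rangle$. By Bessel's inequality, the latter exceeds $\rho$ in absolute value for at most $1/\rho^2$ supports.

Let the oracle return the reference value whenever it may, and fix the student's randomness. For all but $Q/\rho^2$ supports, the student then returns the same classifier. By Bessel's inequality again, this classifier has correlation at least $1/2$ with at most four of the $\chi_S$. ∎

**Proof of Proposition 3.4.** Let $p$ be a spherical harmonic of degree $q$ with $\|p\|=1$. Hypercontractivity applied to $R^qp$ gives $\mathbb Ep^4\le9^q$. By the Paley–Zygmund inequality,
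$$\langle\operatorname{clip}p,p\rangle\ge\tfrac14\Pr(p^2\ge\tfrac14)\ge2c,\qquad c:=9^{-q}/16.$$

For independent uniformly random such $p$ and $p'$, the spherical cap bound gives $\Pr(\langle\operatorname{clip}p',p\rangle\ge c)\le e^{-N_qc^2/2}$. Since $N_q\ge\binom dq$, a union bound yields $\exp(\Omega_q(d^q))$ functions $\operatorname{clip}p\in\mathcal H(q,1,1)$ at pairwise distance at least $c$.

Choose $f$ uniformly among them, and take $\epsilon<c^2/4$. Then (3) implies $\|P-f\|<c/2$, which identifies $f$. The inputs are independent of $f$, so $n$ examples carry at most $n$ bits about it. Fano's inequality gives $n=\Omega_q(d^q)$. ∎
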